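# Delay Bound for the Max-Weight Queue Algorithm in Time-Varying Wireless Networks – A Fixed Reference Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-weight queue (MWQ) power control is often implemented by a gradient search that runs while the channels and the queues keep changing. Chen and Lau studied this situation in continuous time, with Poisson arrivals, reflected Gauss–Markov channels bounded away from zero, and a peak power matched to the traffic. Their main theorem states that the joint process of tracking error, channel and backlog is stochastically stable, and bounds its average up to an unspecified bounded remainder. We give a short proof of that theorem in the same model. Following an idea from online convex optimization, we compare the running power with one fixed vector, the peak power, rather than with the moving optimum. The actual service rate then cancels from the Lyapunov drift. The resulting bound is explicit and does not depend on the step size or the fading rates. The original hypotheses on the step size and on the sensitivity of the optimum are not needed.

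**Index Terms:** Max-weight queue, queue stability, Lyapunov drift, projected gradient flow.

## I. Introduction

A wireless network carrying delay-sensitive traffic has to adapt its power to both the channel state information (CSI) and the queue state information (QSI). The MWQ policy does so by maximizing a backlog-weighted sum rate minus a power cost. When the maximizer is available at every instant, a quadratic Lyapunov function gives stability and a delay bound [2], [3].

In practice the maximizer is found iteratively, and the data change during the search. Xi and Yeh [4] proved throughput optimality for constant channel gains, with the search completed before the queues are sampled again. Chen and Lau [1] considered the harder case in which a projected gradient flow, the CSI and the QSI all evolve together. Their main result [1, Theorem 3 and Corollary 1] asserts stochastic stability and bounds the average backlog. Their argument follows the distance from the running power to the instantaneous optimum, and this creates three difficulties.

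- **Motion of the Optimum:** The optimum has no closed form, and it is driven by both diffusion and jumps. In [1] it is differentiated with respect to the CSI and the QSI, and the derivatives are assumed bounded.
- **Contraction of the Search:** The gradient flow has to outrun this motion. For that, [1] uses strong concavity and a lower bound on the step size.
- **Rate Loss from Tracking Errors:** The optimal rates, and the loss caused by missing them, have to be estimated. The resulting cross terms must then be absorbed in a case analysis [1, Lemmas 4–6].

In this paper, we avoid all three by measuring the distance to a *fixed reference*, the peak power vector. By concavity, whenever the algorithm's objective falls short of the reference's, the squared distance decreases fast enough to pay for the shortfall. It remains only to check that the peak power supports the traffic with a margin. For the model of [1], recalled in Section II, with $L\ge2$ links, this bounds the average longest backlog by
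$$\frac{L\lambda_{\max}}{2}+\frac{LV\,2^{L\lambda_{\max}}}{h_0^2}.$$
Here $\lambda_{\max}$ is the largest arrival rate, $V$ is the price of power, and $h_0$ is the floor on the channel amplitudes. For $L=1$ the bound is divided by $\log_2(1+2^{-\lambda_{\max}})$.

The technique comes from earlier work. Squared distance to a fixed point is the classical potential for gradient methods [5] and for online gradient descent [6]. Lemma 1 below is the continuous-time regret inequality of Paternain and Ribeiro [7, proof of Theorem 1]. The closest argument is that of Neely and Yu [8, Lemma 5], who combine a quadratic queue drift with the distance to a Slater vector; see also [9], and [10] for a related power control scheme. The results in [8]–[10] concern different, slotted algorithms with virtual queues and bounded subgradients. Our contribution is to observe that the peak power in [1] plays the role of a Slater vector for every channel state, and to derive the main theorem of [1] from this. All the inequalities we need are proved here.

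*Notations:* As in [1], $\|\mathbf x\|=\max_i|x_i|$. The Euclidean norm is $\|\mathbf x\|_2$, the all-ones vector is $\mathbf 1$, and $\mathbf e_m$ is the $m$-th unit vector. Logarithms are to base 2. For a nonnegative process $X$ we write
$$\langle X\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[X(\tau)]\,d\tau .$$

## II. System Model and the Stability Problem

This section recalls the network and the algorithm of [1], and then states the result to be proved.

### A. Network, Channel and Traffic Models

The network has $L$ links. Link $l$ has channel coefficient $h_l$, power $p_l$, rate $\mu_l$ and backlog $q_l\ge0$. Links with a common receiver form a Gaussian multiple access channel, and distinct receivers do not interfere. The capacity region $\mathcal C(\mathbf p,\mathbf h)$ consists of the vectors $\boldsymbol\mu\in\mathbb R_+^L$ such that
$$\sum_{l\in\mathcal S}\mu_l\le\log\Big(1+\sum_{l\in\mathcal S}|h_l|^2p_l\Big)\tag{1}$$
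for every nonempty set $\mathcal S$ of links with a common receiver.

**Assumption 1 (Reflected Fading).** The channels are independent, satisfy $|h_l|\ge h_0>0$, and obey
$$dh_l=-\tfrac12a_lh_l\,dt+a_l^{1/2}\,dw_l+\frac{h_l}{h_0}\,dk_l .\tag{2}$$
Here $a_l>0$ is the fading rate and $w_l$ is a standard complex Wiener process with $\mathbb E|w_l(t)|^2=t$. The reflection process $k_l$ is continuous and nondecreasing, and it grows only when $|h_l|=h_0$.

**Assumption 2 (Poisson Traffic).** The arrivals to link $l$ form a Poisson process $N_l$ of intensity $\lambda_l$.

The Wiener and Poisson properties refer to a common filtration. We write $\lambda_{\max}=\max_l\lambda_l$, $a_A=\max_la_l$, $S_{\min}=\min_l|h_l|^2$ and $S_{\max}=\max_l|h_l|^2$.

### B. The MWQ Algorithm

The power domain of [1] is
$$\mathcal P=[0,P]^L,\qquad P=2^{L\lambda_{\max}}/h_0^2 .\tag{3}$$
Given $V>0$, define the best weighted rate and the MWQ objective by
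$$R(\mathbf p)=\max_{\boldsymbol\mu\in\mathcal C(\mathbf p,\mathbf h)}\mathbf q^T\boldsymbol\mu,\qquad \mathcal L(\mathbf p)=R(\mathbf p)-V\mathbf 1^T\mathbf p .\tag{4}$$
We suppress their dependence on the current $(\mathbf h,\mathbf q)$. The maximum is attained by successive decoding with longer queues decoded later [11]. This is the rate allocation used in [1], and it makes $R$ smooth in $\mathbf p$. Our proofs do not use its formula.

With step size $\kappa>0$, the algorithm and the queues evolve by
$$\dot{\mathbf p}=\kappa\,[\nabla\mathcal L(\mathbf p)]^{\mathcal P}_{\mathbf p},\qquad d\mathbf q=-\boldsymbol\mu\,dt+d\mathbf N,\tag{5}$$
where $\boldsymbol\mu(t)$ attains the maximum in (4) at the current power. The projection replaces the entry $\partial_l\mathcal L$ by zero in two cases: when $p_l=0$ and $\partial_l\mathcal L<0$, and when $p_l=P$ and $\partial_l\mathcal L>0$.

An empty queue is not served, which leaves $\mathbf q^T\boldsymbol\mu$ unchanged. Ties may be resolved in any way, including time sharing. A *trajectory* is any adapted solution of (2) and (5) with $\mathbf p$ absolutely continuous, started from an arbitrary deterministic state.

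### C. Joint State and the Chen–Lau Bound

**Definition 1 (Joint State and Stability).** Let $\mathbf p^*(\mathbf h,\mathbf q)$ be a measurable choice of maximizer of $\mathcal L$ over $\mathcal P$. The tracking error is $\mathbf p_e=\mathbf p-\mathbf p^*$, and the joint state is $\mathbf z=(\mathbf p_e,\mathbf h,\mathbf q)$. It is *stochastically stable* if $\langle\|\mathbf z\|\rangle<\infty$ from every initial state.

In [1], $\mathbf z$ is the state of the *virtual stochastic dynamic system*. Theorem 3 there assumes that the derivatives of $\mathbf p^*$ in $\mathbf q$ and $\mathbf h$ are bounded by $\gamma_q$ and $\gamma_h$. It also assumes $\kappa>\frac2\alpha\max\{\gamma_q^2,\beta\gamma_q\}$, where $\alpha>0$ is a concavity modulus and $\beta>0$ is a Lipschitz constant, both depending on the channel. Its conclusion is that $\mathbf z$ is stochastically stable and
$$\langle\|\mathbf z\|\rangle\le L\big(2a_A(1+\gamma_h^2)+\gamma_q^2+\lambda_{\max}\big)+\frac{\overline\gamma_0}{a_A}+\frac{\overline\alpha_0\gamma_q^2\lambda_{\max}^2}{\kappa}+V2^{L\lambda_{\max}-1}\overline\sigma+\overline g .\tag{6}$$
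The barred constants are the stationary means
$$\overline\alpha_0=\mathbb E\frac1\alpha,\quad \overline\gamma_0=\mathbb E\frac1{8[1-\gamma_h^2a_A/(\kappa\alpha)]},\quad \overline\sigma=\mathbb E\frac1{S_{\min}},\quad \overline g=\mathbb E\,g(S_{\min},S_{\max}).$$
The function $g$ depends on the system parameters, and the statement specifies only that it is bounded [1, Lemma 6]. Corollary 1 of [1] is the same bound for $\langle\|\mathbf q\|\rangle$.

## III. Performance Analysis with a Fixed Reference

We first give two deterministic facts about a reference power $\mathbf u$. We then combine them in a single drift computation.

### A. Properties of the Reference Power

**Lemma 1 (Gradient Flow against a Reference).** Along (5), for almost every $t$ and every $\mathbf u\in\mathcal P$,
$$\frac1\kappa(\mathbf p-\mathbf u)^T\dot{\mathbf p}\le\mathcal L(\mathbf p)-\mathcal L(\mathbf u).$$

*Proof:* See Appendix A.

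Both sides are evaluated at the same instant, so the speed of the CSI and the QSI plays no role. Next we quantify the service available at the reference. Define
$$\delta=\begin{cases}1,&L\ge2,\\ \log(1+2^{-\lambda_{\max}}),&L=1.\end{cases}$$

**Lemma 2 (Rate Margin).** If $|h_l|^2u_l\ge2^{L\lambda_{\max}}$ for all $l$, then for every $\mathbf q\in\mathbb R_+^L$,
$$R(\mathbf u)\ge\mathbf q^T\boldsymbol\lambda+\delta\|\mathbf q\| .$$

*Proof:* See Appendix B.

By (3), the peak power $\mathbf u=P\mathbf 1$ meets this condition in every channel state.

### B. Stability of the MWQ Algorithm

Take $\mathbf u=P\mathbf 1$ and consider the Lyapunov function
$$U=\frac12\|\mathbf q\|_2^2+\frac1{2\kappa}\|\mathbf p-\mathbf u\|_2^2 .\tag{7}$$
Between arrivals, its first term has derivative $-\mathbf q^T\boldsymbol\mu=-R(\mathbf p)$. Lemmas 1 and 2 therefore give, almost everywhere,
$$\begin{aligned}\dot U&\le-R(\mathbf p)+\mathcal L(\mathbf p)-\mathcal L(\mathbf u)\\&=-R(\mathbf u)+V\mathbf 1^T(\mathbf u-\mathbf p)\\&\le-\mathbf q^T\boldsymbol\lambda-\delta\|\mathbf q\|+V\mathbf 1^T\mathbf u .\end{aligned}\tag{8}$$
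The actual service $R(\mathbf p)$ has cancelled, so it never has to be estimated. Accounting for the arrivals gives the backlog bound.

**Lemma 3 (Average Backlog).** Suppose that Assumption 2 holds and that $|h_l(t)|\ge h_0$ for all $l$ and $t$. Then the algorithm (3)–(5) satisfies
$$\langle\|\mathbf q\|\rangle\le Q:=\frac L\delta\Big(\frac{\lambda_{\max}}2+VP\Big).\tag{9}$$

*Proof:* See Appendix C.

By Little's law, the average delay of link $l$ is at most $Q/\lambda_l$. The channel equation (2) has not been used so far. We need it only because $\mathbf h$ is itself a component of $\mathbf z$.

**Lemma 4 (Average Channel Amplitude).** Under Assumption 1, $\langle\|\mathbf h\|\rangle\le h_0+\sqrt L$.

*Proof:* See Appendix D.

**Theorem 1 (Stability of the Joint State).** Let Assumptions 1 and 2 hold, with the power domain (3). For every $V>0$ and every $\kappa>0$, each trajectory satisfies
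$$\langle\|\mathbf z\|\rangle\le B:=Q+P+h_0+\sqrt L .\tag{10}$$
In particular, $\mathbf z$ is stochastically stable.

*Proof:* Both $\mathbf p$ and $\mathbf p^*$ lie in $[0,P]^L$, so $\|\mathbf z\|\le P+\|\mathbf h\|+\|\mathbf q\|$. Apply Lemmas 3 and 4. ∎

**Corollary 1 (The Chen–Lau Theorem).** Under the hypotheses of [1, Theorem 3], $\mathbf z$ is stochastically stable, and the right side of (6) bounds both $\langle\|\mathbf z\|\rangle$ and $\langle\|\mathbf q\|\rangle$ with a bounded function $g$. One may take $g\equiv B$ if $\overline\gamma_0\ge0$, and $g\equiv B+|\overline\gamma_0|/a_A$ otherwise.

*Proof:* The first, third and fourth terms in (6) are nonnegative. With this $g$, the right side is therefore at least $B$. Apply Theorem 1 and $\|\mathbf q\|\le\|\mathbf z\|$. ∎

The constant $B$ depends only on $L$, $\lambda_{\max}$, $V$ and $h_0$. Unlike the displayed terms of (6), it does not grow under very slow or very fast fading.

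## IV. Refinement and Discussions

The proof of the main theorem does not depend on this section. Here we compare our bound with (6) more closely.

### A. The Remainder and the Hypotheses

**Remark 1 (The Remainder in (6)).** We do not claim (6) with $g=0$, and neither does [1]. Nor does [1] supply a finite remainder with which ours could be compared. Its Appendix F constructs $g$ from a supremum $g_1$ over $\|\mathbf p_e\|$ and $\|\mathbf q\|$. At $\mathbf p_e=\mathbf 0$ and $\|\mathbf q\|\ge VP$, the expression being maximized equals
$$\|\mathbf q\|\big(1-\log(S_{\min}/h_0^2)\big).$$
Hence $g_1=\infty$ on the event $S_{\min}<2h_0^2$, which has positive stationary probability. For that choice of $g$, inequality (6) holds trivially and does not imply stability. Corollary 1 provides the bounded $g$ that the statement asserts.

**Remark 2 (Strong Concavity).** Suppose two links with a common receiver have equal backlogs. Then $R$ depends on their powers only through the sum of their received powers, so $\mathcal L$ is not strongly concave. Lemma 1 needs only concavity and covers these states.

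### B. A Bound with the Mean Inverse Gain

The bound (9) contains the worst-case inverse gain $1/h_0^2$, whereas (6) displays the mean $\overline\sigma$. The channel is ergodic, so $\overline\sigma=\langle1/S_{\min}\rangle$. The same computation gives a bound in terms of this quantity if the reference inverts the channel.

**Theorem 2 (Channel-Inverting Reference).** Under the hypotheses of Theorem 1, the constant $Q$ in (9) and (10) may be replaced by
$$Q'=\frac L\delta\left[\frac{\lambda_{\max}}2+2^{L\lambda_{\max}}\,\overline\sigma\,(V+\varepsilon)\right],\qquad \varepsilon=\frac{a_AP}{\kappa}\Big(1+\frac2{h_0^2}\Big).$$

*Proof:* See Appendix E.

In this bound, channel variation acts as a surcharge on the price of power, proportional to the ratio of the fading rate to the step size.

## V. Conclusions

We have proved the stability theorem of [1] from a concavity inequality, one feasible rate vector and a moment bound for the channel. In the continuous-time model with Poisson traffic, a channel floor and the peak power (3), the average backlog is bounded uniformly over all positive step sizes and fading rates. Stability in this model therefore needs no estimate of how well the optimum is tracked. The compensated algorithm of [1, Section IV] is a different algorithm and is not treated here.

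## Appendix A: Proof of Lemma 1

The right side of (1) is concave in $\mathbf p$. A convex combination of rate vectors feasible for two powers is therefore feasible for the same combination of those powers. Hence $R$ and $\mathcal L$ are concave.

The projection removes the entry $\partial_l\mathcal L$ only if $p_l=0$ and $\partial_l\mathcal L<0$, or $p_l=P$ and $\partial_l\mathcal L>0$. Since $0\le u_l\le P$, in both cases $(p_l-u_l)\partial_l\mathcal L\ge0$. Thus
$$\frac1\kappa(\mathbf p-\mathbf u)^T\dot{\mathbf p}\le(\mathbf p-\mathbf u)^T\nabla\mathcal L(\mathbf p)\le\mathcal L(\mathbf p)-\mathcal L(\mathbf u),$$
where the last step is concavity. ∎

## Appendix B: Proof of Lemma 2

Let $m$ index a longest queue. It suffices to show that $\boldsymbol\lambda+\delta\mathbf e_m\in\mathcal C(\mathbf u,\mathbf h)$. For a set of $n$ links, constraint (1) follows from
$$2^{n\lambda_{\max}+\delta}\le1+n\,2^{L\lambda_{\max}} .$$
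If $2\le n\le L$, the left side is $2\cdot2^{n\lambda_{\max}}\le n\,2^{L\lambda_{\max}}$. If $n=1<L$, it is $2\cdot2^{\lambda_{\max}}\le1+2^{2\lambda_{\max}}\le1+2^{L\lambda_{\max}}$. If $n=L=1$, equality holds by the definition of $\delta$. ∎

## Appendix C: Proof of Lemma 3

An arrival to link $l$ at time $\tau$ increases $U$ by $q_l(\tau-)+\frac12$. Integrating (8) and adding these jumps gives
$$0\le U(t)\le U(0)+\int_0^t\big(V\mathbf 1^T\mathbf u-\mathbf q^T\boldsymbol\lambda-\delta\|\mathbf q\|\big)d\tau+\sum_l\int_0^t\Big(q_l(\tau-)+\frac12\Big)dN_l(\tau).\tag{11}$$
Every term is integrable, because $0\le q_l(\tau)\le q_l(0)+N_l(\tau)$. The last integrands are predictable, so $dN_l$ may be replaced by $\lambda_l\,d\tau$ under the expectation. The terms $\mathbf q^T\boldsymbol\lambda$ then cancel. Since $\mathbf 1^T\mathbf u=LP$, we are left with
$$\delta\int_0^t\mathbb E\|\mathbf q(\tau)\|\,d\tau\le U(0)+t\Big(VLP+\frac12\sum_l\lambda_l\Big).$$
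Divide by $\delta t$ and let $t\to\infty$. ∎

## Appendix D: Proof of Lemma 4

Fix a link and drop its index. By Itô's formula, $r=|h|\ge h_0$ satisfies
$$dr=a\Big(\frac1{4r}-\frac r2\Big)dt+\sqrt{a/2}\;db+dk,\tag{12}$$
where $b$ is a standard real Wiener process. Put $y=r-h_0$, so that $0\le y\le r$ and $y\,dk=0$. Then
$$d(y^2)=a\Big(\frac y{2r}-yr+\frac12\Big)dt+\sqrt{2a}\,y\,db,$$
and the drift is at most $a(1-y^2)$. Stop when $y$ first reaches a level $n$, take expectations, and let $n\to\infty$. Monotone convergence gives
$$\int_0^t\mathbb E[y(\tau)^2]\,d\tau\le t+y(0)^2/a .$$
Hence $\langle\sum_ly_l^2\rangle\le L$. Since $\|\mathbf h\|\le h_0+(\sum_ly_l^2)^{1/2}$, the Cauchy–Schwarz inequality completes the proof. ∎

## Appendix E: Proof of Theorem 2

In (7), take $u_l=2^{L\lambda_{\max}}/|h_l|^2$. Then $\mathbf u\in\mathcal P$, and Lemmas 1 and 2 apply at each instant. By Itô's formula, (11) remains valid after we add to its right side, for each link, the integral of
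$$\frac1\kappa\Big((u-p)\,du+\frac12\,d[u]\Big).\tag{13}$$
Here $[u]$ is the quadratic variation and the link index is dropped. From (12),
$$du=au\Big(1+\frac1{r^2}\Big)dt-\frac{2u}r\Big(\sqrt{a/2}\;db+dk\Big),\qquad \frac12\,d[u]=\frac{au^2}{r^2}\,dt .$$

The $db$ term in (13) has a bounded integrand, so its mean is zero. The $dk$ term is nonpositive, because $u=P\ge p$ when $r=h_0$. Since $p\ge0$ and $u\le P$, the coefficient of $dt$ is at most
$$\frac{au^2}\kappa\Big(1+\frac2{r^2}\Big)\le\varepsilon u .$$
Taking expectations as in Appendix C gives
$$\delta\langle\|\mathbf q\|\rangle\le\frac12\sum_l\lambda_l+(V+\varepsilon)\langle\mathbf 1^T\mathbf u\rangle .$$
Finally, $\mathbf 1^T\mathbf u\le L2^{L\lambda_{\max}}/S_{\min}$, so $\langle\|\mathbf q\|\rangle\le Q'$. The bound for $\mathbf z$ follows as in Theorem 1. ∎
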